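# When linear nodewise regressions force normality

Claude

*Autonomous unpublished manuscript*

Nodewise methods estimate a graphical model from the conditional mean of each variable given the others. We study how much of the distribution these means determine. Our main result gives conditions under which linear nodewise regressions force multivariate normality, although the errors are not assumed to be independent of the regressors, homoscedastic or of any parametric form. It applies to positive continuous densities with finite variance whose partial correlation graph is connected and contains a cycle with one further edge attached. On that subgraph we require pairwise interactions, walk-summable partial correlations and conditional variances of less than quadratic growth.

The same method shows that a stationary, nondegenerate, finite-range conditional autoregression on $\mathbb Z^d$, $d\ge2$, with finite variance and a connected graph is Gaussian given its tail $\sigma$-field. This needs no density and no Markov property.

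Finally, suppose that a connected set of linear vertices meets the conditions of the main result, and that each remaining vertex is partially correlated with one of them and conditionally independent of another. Then a Lebesgue density must be a normal density multiplied by a function of the remaining variables. The regression functions determine its graph and, together with one residual variance, the whole distribution.

**Keywords** – characterization of normality, conditional autoregression, harness, neighborhood regression, skew normal distribution

## 1 | INTRODUCTION

The conditional independence graph $\mathcal G$ of a random vector $\mathbf Y=(Y_1,\dots,Y_p)^\top$ has vertex set $V=\{1,\dots,p\}$, and joins $j$ to $k$ unless $Y_j$ and $Y_k$ are independent given the other variables (Lauritzen, 1996). The graph is defined by conditional distributions. Yet many estimators use only the *nodewise regression functions*
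$$m_j(\mathbf Y_{-j})=E(Y_j\mid \mathbf Y_{-j}),\qquad j\in V .$$
Meinshausen and Bühlmann (2006) fit linear functions, Voorman et al. (2014) fit additive functions, and Fellinghauer et al. (2013) use random forests. For normal data the means carry all the information about the graph. For other data the last two papers have to assume that they do.

Nghiem et al. (2022) point out the shortage of joint distributions known to justify such assumptions. They work with the generalized multivariate skew normal (GMSN) density
$$f(\mathbf y)=2\phi_p(\mathbf y;\boldsymbol\xi,\boldsymbol\Sigma)\,G\{\boldsymbol\alpha^\top\mathbf D^{-1}(\mathbf y-\boldsymbol\xi)\},\tag{1}$$
where $G$ is a symmetric distribution function and $\mathbf D$ is a diagonal scale matrix. In this model the variables with $\alpha_j=0$ have linear regressions and normal conditional distributions. Their estimator finds the other variables by looking for nonlinearity in $m_j$. This raises a question that does not depend on (1). Must a departure from normality in a graphical model show up in the regression functions, or can it hide in the shape of the errors?

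Classical characterizations need much more than $p$ linear regressions. Khatri and Rao (1976) take the errors to be independent of the regressors. Besag (1974) starts from normal conditional distributions. Bryc and Plucińska (1985) treat infinite sequences with nonrandom conditional variances. Hardin (1982) obtains elliptical symmetry from linear regression among all linear combinations. Baba et al. (2004) assume elliptical symmetry and deduce normality from conditional independence.

Random fields that are only assumed to have linear regressions were named *harnesses* by Hammersley (1967), and their second-order theory is due to Williams (1973). On the line there are many non-Gaussian harnesses (Bryc, 2001).

In this paper, we show that a cycle with one edge attached removes this freedom, under Conditions 1 and 2 below. Linear regressions then imply normality (Theorem 2). For stationary finite-range fields on a connected lattice of dimension at least two, finite variance alone gives normality conditionally on the tail (Theorem 3). We are not aware of an earlier version of either result. Under one more condition on the graph, the vertices with nonlinear regressions are exactly those through which non-normality enters, and the regression functions identify the graph (Theorem 4). This is a converse, without the model (1), to the property on which Nghiem et al. (2022) base their method.

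Section 2 gives a basic identity and some examples. Section 3 contains the normality theorems, and Section 4 applies them to skew graphical models. Section 5 lists what remains open. Proofs are in the Appendix.

We use the following notation. A subscript $-T$ removes the coordinates in $T$. The matrix $\boldsymbol\Omega=(\omega_{jk})$ is the inverse covariance matrix of $\mathbf Y$ itself. The partial correlations are $\rho_{jk}=-\omega_{jk}/(\omega_{jj}\omega_{kk})^{1/2}$ for $j\neq k$, and we set $\rho_{jj}=0$. The *partial correlation graph* $\mathcal H$ joins $j$ to $k$ when $\rho_{jk}\ne0$. A vertex $j$ is *linear* if $m_j$ is almost surely affine.

## 2 | DISTRIBUTIONS WITH LINEAR NODEWISE REGRESSIONS

An affine regression function equals the best linear predictor. If we standardize so that $E\mathbf Y=\mathbf 0$ and $\omega_{jj}=1$, then $j$ is linear exactly when $Z_j=Y_j-\sum_k\rho_{jk}Y_k$ has conditional mean zero given $\mathbf Y_{-j}$.

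More generally, take a connected, locally finite graph with symmetric nonzero edge weights $\rho_{ik}$, and put $\boldsymbol\Omega=\mathbf I-\boldsymbol\rho$. A centered, square integrable family $\mathbf X$ indexed by the vertices is a *harness* if
$$E(Z_i\mid\mathbf X_{-i})=0\ \text{ for all } i,\qquad\text{where } Z_i=X_i-\sum_k\rho_{ik}X_k .$$
Although this condition concerns means, it links the conditional variances at different vertices.

**Lemma 1** *For a harness, $E(Z_iZ_k\mid\mathbf X_{-i})=\omega_{ik}E(Z_i^2\mid\mathbf X_{-i})$. If $T$ is connected, then $E(Z_i^2\mid\mathbf X_{-T})$ is the same for all $i\in T$.*

This already rules out skewness on many graphs.

**Theorem 1** *Let $\mathbf Y$ have finite third moments and a nonsingular covariance matrix, and let every vertex be linear. Suppose that $\mathcal H$ is connected, remains connected after deletion of any one vertex, and has no vertex adjacent to all the others. Then every third cumulant of $\mathbf Y$ is zero.*

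The following familiar examples show what a characterization of normality has to exclude. In each of them every vertex is linear.

1. A mixture of $N_p(\mathbf 0,\boldsymbol\Sigma)$ and $N_p(\mathbf 0,2\boldsymbol\Sigma)$ can have any partial correlation graph. Some restriction on $\mathcal G$ or on the interactions is therefore needed.
2. A random walk with independent, identically distributed skew normal steps has $\mathcal G=\mathcal H$ equal to a path. Linearity follows from exchangeability of consecutive steps.
3. An Ising model on a cycle with no external field has linear regressions, because an odd function of two signs is linear.

All three examples have bounded conditional variances and satisfy Condition 1 below.

## 3 | NORMALITY FROM NODEWISE REGRESSION

### 3.1 | Finite graphs

Our first condition allows continuous, discrete and mixed variables.

**Condition 1** *The vector $\mathbf Y$ has finite second moments and a density $f$ with respect to $\nu_1\otimes\dots\otimes\nu_p$. Each $\nu_j$ is a locally finite Borel measure on $\mathbb R$ whose support $\mathcal Y_j$ has at least two points. The density is positive and continuous on $\mathcal Y=\prod_j\mathcal Y_j$.*

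A *pan* is a cycle together with an edge joining it to one further vertex. A pan in $\mathcal H$ need not be an induced subgraph.

**Condition 2** *The set $L\subseteq V$ consists of linear vertices and is connected in $\mathcal H$. It contains the vertex set $U$ of a pan in $\mathcal H$ with the following properties.*

*(a) The function $\log f$ is a sum of terms, each involving at most two coordinates in $U$.*

*(b) The matrix $\mathbf A$ with entries $|\rho_{jk}|$ on the edges of the pan, and zero elsewhere, has spectral radius less than one.*

*(c) For each $\eta>0$ there is a constant $C_\eta$ such that $\operatorname{Var}(Y_j\mid\mathbf Y_{-j})\le C_\eta+\eta\|\mathbf Y_{-j}\|^2$ almost surely, for all $j\in U$.*

Parts (a)–(c) concern a single pan, however large $p$ is. By the Hammersley–Clifford theorem, (a) holds whenever $U$ contains no triangle of $\mathcal G$. Part (b) is the walk-summability of Malioutov et al. (2006), restricted to the pan. Part (c) allows unbounded heteroscedasticity.

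**Theorem 2** *Assume Conditions 1 and 2. Given $\mathbf Y_{-L}$, the vector $\mathbf Y_L$ is normal, with covariance matrix $s(\mathbf Y_{-L})\boldsymbol\Omega_{LL}^{-1}$ for a positive scalar function $s$. In particular, if $L=V$, then $\mathbf Y$ is multivariate normal.*

**Corollary 1** *Assume Condition 1. Suppose that $\mathcal H$ is connected, and that every vertex is linear and satisfies the bound in Condition 2(c). Then $\mathbf Y$ is normal in each of the following cases.*

*(i) The graph $\mathcal H$ is neither a tree nor a cycle, the matrix $(|\rho_{jk}|)$ has spectral radius less than one, and either $\log f$ has only pairwise interactions or $\mathcal G$ has no triangle.*

*(ii) Some pan in $\mathcal H$ is an induced subgraph of $\mathcal G$, its cycle has length at least four, and the partial correlations around that cycle have a positive product.*

*(iii) The graph $\mathcal G=\mathcal H$ is a rectangular grid with at least three rows and four columns.*

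In these cases a linear nodewise model is correctly specified only for normal data. Case (iii) needs no restriction on the signs or sizes of the nonzero partial correlations.

The proof unwinds the cycle into an infinite line with leaves attached periodically, keeping the same conditional distribution at each vertex. This device is familiar from the analysis of belief propagation (Weiss and Freeman, 2001). On the infinite tree, the regression equations reduce every joint cumulant along the line to cumulants of widely separated variables. Lemma 1 then lets us move a conditional variance along the line. The leaves allow it to pass the other variables and escape to infinity, and so all cumulants of order three or more vanish.

### 3.2 | Conditional autoregressions on a lattice

A lattice is already infinite and has enough room to pass around a variable. The assumptions used for unwinding are then unnecessary.

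**Theorem 3** *Let $d\ge2$, and let $(X_i)_{i\in\mathbb Z^d}$ be strictly stationary with mean zero and finite variance. Suppose that*
$$E(X_i\mid\mathbf X_{-i})=\sum_{u\ne0}\beta_uX_{i+u},$$
*where $\{u:\beta_u\ne0\}$ is finite and generates $\mathbb Z^d$, and that the residual variance is positive. Then, conditionally on its tail $\sigma$-field, $\mathbf X$ is Gaussian.*

*If also $1-\sum_u\beta_u\cos(u^\top t)$ has no real zeros, then $\mathbf X$ is distributed as $R\mathbf X^0$. Here $\mathbf X^0$ is the stationary Gaussian field with the same regressions and unit residual variance, and $R\ge0$ is independent of $\mathbf X^0$. If moreover $\mathbf X$ is ergodic, it is Gaussian.*

The conclusion fails for $d=1$, as a symmetric two-state Markov chain shows.

## 4 | IDENTIFICATION OF SKEW GRAPHICAL MODELS

We now allow arbitrary regression functions at the vertices of $S=V\setminus L$.

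**Condition 3** *Every vertex of $S$ is adjacent in $\mathcal H$ to some vertex of $L$, and is not adjacent in $\mathcal G$ to all vertices of $L$.*

**Theorem 4** *Assume Conditions 1–3, with each $\nu_j$ equal to Lebesgue measure.*

*(a) There is a positive function $w$ such that*
$$f(\mathbf y)=\phi_p(\mathbf y;E\mathbf Y,\boldsymbol\Omega^{-1})\,w(\mathbf y_S).$$
*If $L$ contains every linear vertex, then $w$ depends on each of its arguments.*

*(b) For any distinct $j,k\in V$, the variables $Y_j$ and $Y_k$ are conditionally independent if and only if $m_j$ does not depend on $y_k$.*

*(c) Suppose that a second Lebesgue density satisfies Conditions 1–3 with the same $L$, has the same regression functions, and has the same residual variance at one vertex of $L$. Then it equals $f$.*

Part (a) derives the form of a Gaussian selection model, of which (1) is a special case. Part (b) is the property assumed by Voorman et al. (2014). The residual variance cannot be omitted from (c), since rescaling a centered normal vector preserves its regression functions.

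For the GMSN density with positive continuous $G$, take $L=\{j:\alpha_j=0\}$. Conditions 1, 2(a) and 2(c) are automatic. The rows of $\boldsymbol\Omega$ indexed by $L$ are those of $\boldsymbol\Sigma^{-1}$, so the remaining requirements can be read from $\boldsymbol\Sigma^{-1}$ and $L$. When they hold, the regression functions found by Nghiem et al. (2022, Theorem 2), with one residual variance, characterize the GMSN distribution within the nonparametric class of Theorem 4.

## 5 | CONCLUDING REMARKS

Under Conditions 1–3, non-normality in a graphical model cannot be confined to the regression errors. It must appear in the means, at exactly the vertices where it enters the density.

We do not know whether parts (b) and (c) of Condition 2 can be removed. They are used to construct the unwound field and to bound its moments. Theorem 2 also gives no conclusion when every pan carries a higher-order interaction, although Theorem 1 may still apply. Finally, our results concern population distributions. A finite-sample test of normality based on them would need a quantitative version for approximately linear regressions.

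## 6 | APPENDIX: PROOFS

Unless stated otherwise, $\mathbf Y$ is standardized as in Section 2. A linear form is *free of* $X_i$ if its coefficient of $X_i$ is zero.

### 6.1 | Proofs of Lemma 1 and Theorem 1

The form $Z_k-\omega_{ik}Z_i$ is free of $X_i$, so its product with $Z_i$ has conditional mean zero given $\mathbf X_{-i}$. This is the first identity in Lemma 1. For adjacent $i,k\in T$, apply it in both orders, condition on $\mathbf X_{-T}$ and divide by $\omega_{ik}$. Connectedness gives the second assertion.

For Theorem 1, Lemma 1 shows that $s_k=E(Z_i^2Y_k)$ has the same value for all $i\ne k$. Given $k$, choose $i\ne k$ not adjacent to it. Then $Z_i$ is free of $Y_k$ and $Z_k$ is free of $Y_i$, so
$$0=E(Z_i^2Z_k)=\sum_l\omega_{kl}s_l .$$
Since $\boldsymbol\Omega$ is invertible, every $s_k$ is zero.

Let $k\ne l$. If $i\notin\{k,l\}$, then $E(Z_iY_kY_l)=0$ by linearity. Also $E(Z_lY_kY_l)=E(Z_l^2Y_k)=0$, and likewise for $i=k$. The $Z_i$ span all linear forms, so $E(Y_jY_kY_l)=0$ for every $j$. Finally, for a neighbor $i$ of $k$, this gives $0=E(Z_iY_k^2)=-\rho_{ik}E(Y_k^3)$. ∎

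### 6.2 | Three lemmas

The first lemma is a tail argument of the kind used in Bryc (1995, Chapter 6).

**Lemma 2** *Let $E(X'\mid X)=aX$ and $E(X\mid X')=a'X'$, where $0<aa'<1$. Suppose that for every $\eta>0$,*
$$\operatorname{Var}(X'\mid X)\le C_\eta+\eta X^2,\qquad \operatorname{Var}(X\mid X')\le C_\eta+\eta X'^2 .$$
*Then every moment of $X$ is finite, with a bound depending only on its order, $a$, $a'$ and the constants $C_\eta$.*

*Proof.* Multiply $X'$ by a constant so that $a=a'=r\in(0,1)$. Put $\delta=\min(r,1-r)/2$. Take $\eta\le\delta^2/4$, and take $t$ so large that $C_\eta\le\eta(rt/2)^2$.

On $\{|X|>t\}$, Chebyshev's inequality shows that $|X'-rX|\le\delta|X|$ with conditional probability at least $1/2$. When both events occur, $rt/2<|X'|\le|X|$, and hence $|X-rX'|\ge(1-r)|X'|$. Chebyshev's inequality conditionally on $X'$ now gives
$$P(|X|>t)\le 4\eta(1-r)^{-2}P(|X'|>rt/2).$$
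The same holds with $X$ and $X'$ exchanged. Given $q$, choose $\eta$ with $4\eta(1-r)^{-2}\le(r/2)^{q+1}$ and iterate. This yields $P(|X|>t)\le Ct^{-q-1}$. ∎

We will use Lemma 2 together with the following observation. If $\boldsymbol\Gamma=(\gamma_{ik})$ is symmetric and positive semidefinite, and $\boldsymbol\Omega\boldsymbol\Gamma=\mathbf I$, then
$$\gamma_{ik}^2<\gamma_{ii}\gamma_{kk}\ \text{ for all }k\ne i,\qquad\text{and}\qquad\gamma_{ik}\ne0\ \text{ for some }k\ne i.\tag{2}$$
The inequality holds because the columns of $\boldsymbol\Gamma$ are linearly independent. If column $i$ vanished off the diagonal, a neighbor $l$ of $i$ would give $(\boldsymbol\Omega\boldsymbol\Gamma)_{li}=\omega_{li}\gamma_{ii}\ne0$.

For an infinite graph, take finite sets $\Lambda_n$ increasing to the vertex set. Write $\mathcal F_n=\sigma(\mathbf X_{-\Lambda_n})$, and let $\mathcal T=\bigcap_n\mathcal F_n$ be the tail $\sigma$-field. By Lemma 1, $R^2=E(Z_i^2\mid\mathcal T)$ does not depend on $i$.

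**Lemma 3** *Let $\mathbf X$ be a harness for which $\{Z_i^2\}$ is uniformly integrable. If $J$ is finite and $i$ lies in an infinite component of its complement, then $E(Z_i^2\mid\mathbf X_J,\mathcal T)=R^2$.*

*Proof.* Let $g$ be bounded and measurable with respect to $\sigma(\mathbf X_J)\vee\mathcal T$. For each $n$, the component of $i$ contains a vertex $k$ such that $Z_k$ is $\mathcal F_n$-measurable. Lemma 1, applied to a path from $i$ to $k$, gives
$$E(Z_i^2g)=E(Z_k^2g)=E(R^2g)+E\big[Z_k^2\{E(g\mid\mathcal F_n)-E(g\mid\mathcal T)\}\big].$$
The difference in braces is bounded and tends to zero almost surely. By uniform integrability, the last term tends to zero uniformly in $k$. ∎

The next lemma concerns two weighted graphs.

* The tree $\mathbb T$ consists of the line $\mathbb Z$ with a leaf $a'$ attached to each multiple $a$ of a fixed integer $\ell\ge3$. Its *core* is $\mathbb Z$. We assume that finite principal submatrices of $\boldsymbol\Omega$ are invertible.
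* The lattice $\mathbb Z^d$, $d\ge2$, has weights $\rho_{i,i+u}=\beta_u=\beta_{-u}$, whose support is finite and generates $\mathbb Z^d$. Its core is the whole lattice.

**Lemma 4** *Let $\mathbf X$ be a harness on one of these graphs, with all moments finite. Suppose that*

*(i) $E(Z_i^2\mid\mathbf X_J)$ is constant whenever $J$ is finite and $i$ lies in an infinite component of its complement;*

*(ii) each $X_k$ is an $L^2$ limit of finite linear combinations of the $Z_i$.*

*Then the restriction of $\mathbf X$ to the core is Gaussian.*

*Proof.* Fix $n\ge3$ and let $\kappa$ denote the joint cumulant of order $n$. The letter $\mathbf W$ denotes a list of finite linear forms of the appropriate length. Put $c_i(\mathbf W)=\kappa(Z_i,Z_i,\mathbf W)$. We record three facts.

(A) If $\mathbf W$ is free of $X_i$, then $\kappa(Z_i,\mathbf W)=0$. Indeed, in each term of the expansion of the cumulant into moments, the factor containing $Z_i$ is zero. It follows that $\kappa(Z_i,X_i,\mathbf W)=c_i(\mathbf W)$ for such $\mathbf W$.

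(B) If $i$ and $k$ are adjacent and $\mathbf W$ is free of $X_i$ and $X_k$, then $c_i(\mathbf W)=c_k(\mathbf W)$. By (A), $\kappa(Z_i,Z_k,\mathbf W)$ equals both $\omega_{ik}c_i(\mathbf W)$ and $\omega_{ik}c_k(\mathbf W)$.

(C) If $|J|=n-2$ and $i$ is as in (i), then $c_i(\mathbf X_J)=0$. All moments entering this cumulant are the same as if $Z_i$ were independent of $\mathbf X_J$.

Call a finite set of core vertices *separated* if their mutual Euclidean distances exceed a sufficiently large constant, depending only on the graph.

*Step 1: $c_i(\mathbf X_J)=0$ for separated $J$ of size $n-2$ and every core vertex $i\notin J$.*

On the lattice, choose linearly independent $u,u'$ in the support of $\beta$. The square grid $i+\mathbb Zu+\mathbb Zu'$ remains connected after removal of a separated set, so (C) applies.

On $\mathbb T$, facts (B) and (C) show that $i\mapsto c_i(\mathbf X_J)$ is constant on each interval of $\mathbb Z\setminus J$ and zero on the unbounded intervals. It remains to compare the two sides of a point $k\in J$. Choose consecutive multiples $a<b$ of $\ell$ with $a\le k\le b$. No other point of $J$ lies in $[a-1,b+1]$. With $\mathbf W=\mathbf X_{J\setminus\{k\}}$, define
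$$F(l)=c_{a-1}(X_l,\mathbf W)-c_{b+1}(X_l,\mathbf W).$$
The path from $a-1$ to $b+1$ avoids the leaves. Thus (B) gives $F(a')=F(b')=0$.

Let $l$ be $a'$, $b'$ or an integer strictly between $a$ and $b$. Then $Z_{a-1}$, $Z_{b+1}$ and $\mathbf W$ are free of $X_l$, so (A) applied to $Z_l$ gives
$$\sum_m\omega_{lm}F(m)=0 .$$
At the two leaves these equations imply $F(a)=F(b)=0$. The remaining equations form a homogeneous system whose matrix is a finite principal submatrix of $\boldsymbol\Omega$. Hence $F=0$ on $[a,b]$. In particular $F(k)=0$, which is the required equality.

*Step 2: $\kappa(X_{k_1},\dots,X_{k_n})=0$ for distinct separated vertices.*

For every vertex $i$ we have $\kappa(Z_i,X_{k_2},\dots,X_{k_n})=0$. This follows from (A) if $i\notin\{k_2,\dots,k_n\}$, and from (A) and Step 1 otherwise. The cumulant is $L^2$-continuous in its first argument, so (ii) completes the step.

*Step 3: arbitrary core vertices, with repetitions allowed.*

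There are a linear height function $h$ on the core and constants $0<\delta\le\Delta$ with the following property. If $\mathbf W$ consists of core variables, none with height in $(h(k),h(k)+\Delta]$, then $\kappa(X_k,\mathbf W)$ is a finite linear combination of terms $\kappa(X_l,\mathbf W)$ with $l$ in the core and
$$h(k)+\delta\le h(l)\le h(k)+\Delta .$$

On $\mathbb T$, take $h(k)=k$, $\delta=1$ and $\Delta=2$. Apply (A) to $Z_{k+1}$ and solve for the term in $X_k$. If $k+1$ has a leaf, (A) at that leaf replaces the leaf variable by a multiple of $X_{k+1}$.

On the lattice, take $h$ injective on $\mathbb Z^d$, and let $u$ maximize $h$ over the support of $\beta$. Then $X_k$ is the unique lowest variable in $Z_{k+u}$. Apply (A) to $Z_{k+u}$, with $\Delta=2h(u)$.

Now order the given vertices so that $h(k_1)\le\dots\le h(k_n)\le H$, and take $D>2\Delta$ large. Use the property repeatedly on the last argument until its height first reaches $H+nD$. Then move the preceding argument until its height first reaches $H+(n-1)D$, and continue in this way. Each move is allowed: unmoved arguments are no higher than the moving one, and arguments already moved are more than $\Delta$ above it.

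We obtain a finite linear combination of cumulants at separated vertices, which vanish by Step 2. Thus all cumulants of order at least three vanish on the core. Normal distributions are determined by their moments, so the lemma follows. ∎

### 6.3 | Proof of Theorem 2

*Step 1: continuous conditional distributions.*

Fix $j\in U$. By linearity and Condition 2(c), $E(Y_j^2\mid\mathbf Y_{-j}=\mathbf x)$ is essentially bounded for $\mathbf x$ in a bounded set. For almost all such $\mathbf x$, at least half the conditional mass lies in a fixed compact interval. Since $f$ is bounded on compact sets,
$$\int(1+y^2)f(y,\mathbf x)\,\nu_j(dy)\le C$$
for almost all these $\mathbf x$. Sets of full measure are dense in $\mathcal Y_{-j}$, so by Fatou's lemma the integral is locally bounded everywhere.

It follows that $\int f\,d\nu_j$ and $\int yf\,d\nu_j$ are continuous in $\mathbf x$. The probability kernel $q_j(dy\mid\mathbf x)\propto f(y,\mathbf x)\nu_j(dy)$ is therefore defined everywhere and is continuous in total variation. Its mean is $\sum_k\rho_{jk}x_k$ for every $\mathbf x$. By Fatou's lemma, its variance satisfies Condition 2(c) for every $\mathbf x$.

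*Step 2: unwinding the pan.*

Relabel the cycle as $0,1,\dots,\ell-1$, with the extra vertex attached to $0$. Define $\pi:\mathbb T\to U$ by reducing integers modulo $\ell$ and sending each leaf to the extra vertex. This maps the neighbors of $i$ bijectively onto the neighbors of $\pi(i)$ in the pan. Give each edge of $\mathbb T$ the weight of its image.

Fix $\mathbf y^*\in\mathcal Y$. Constants below may depend on $\mathbf y^*$. For $\mathbf x\in\prod_i\mathcal Y_{\pi(i)}$, let $Q_i(\cdot\mid\mathbf x)$ be the kernel $q_{\pi(i)}$, evaluated with coordinate $\pi(k)$ equal to $x_k$ for each neighbor $k\sim i$, and with all other coordinates as in $\mathbf y^*$. Condition 2(a) gives
$$Q_i(dx_i\mid\mathbf x)\propto\psi_{\pi(i)}(x_i)\prod_{k\sim i}\psi_{\pi(i)\pi(k)}(x_i,x_k)\;\nu_{\pi(i)}(dx_i),\tag{3}$$
where
$$\psi_j(a)=f(a,\mathbf y^*_{-j}),\qquad\psi_{jk}(a,b)=\frac{f(a,b,\mathbf y^*_{-\{j,k\}})}{\psi_j(a)\psi_k(b)} .$$
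The mean of $Q_i$ is a bounded constant plus $\sum_k\rho_{ik}x_k$. For every $\eta>0$, its standard deviation satisfies
$$\operatorname{sd}(Q_i)\le C_\eta+\eta\sum_{k\sim i}|x_k| .\tag{4}$$

Lift the positive Perron vector of $\mathbf A$ to a periodic vector $\mathbf e$ on $\mathbb T$. By Condition 2(b), there are $\eta_0>0$ and $\theta<1$ such that the matrix $\mathbf B$, with entries $|\rho_{ik}|+\eta_0$ on the edges of $\mathbb T$, satisfies $\mathbf B\mathbf e\le\theta\mathbf e$. By the Schur test, its norm on $\ell^2$ is at most $\theta$. Moreover,
$$\Big\{\int x_i^2\,Q_i(dx_i\mid\mathbf x)\Big\}^{1/2}\le C+(\mathbf B|\mathbf x|)_i .\tag{5}$$

We construct a field with conditional distributions $Q_i$ by the compactness method of Dobrushin (1970). For finite $\Lambda\subset\mathbb T$, fix $x_i=y^*_{\pi(i)}$ outside $\Lambda$. Let $\mu_\Lambda$ have as its density the product of the vertex factors in (3) over $\Lambda$ and the edge factors over edges meeting $\Lambda$. This measure is finite on bounded sets. We must first show that it is finite.

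Each $Q_i$, $i\in\Lambda$, acts on $L^2(\mu_\Lambda)$ as the orthogonal projection onto functions that do not depend on $x_i$. Put $\bar Q=|\Lambda|^{-1}\sum_{i\in\Lambda}Q_i$ and $M(\mathbf x)=\sum_{i\in\Lambda}x_i^2$. By (5), $\sum_{i\in\Lambda}Q_i(x_i^2)\le\theta M+C_\Lambda$, and so
$$\bar QM\le\{1-(1-\theta)/|\Lambda|\}M+C_\Lambda .$$
Take a bounded set $E_0$ of positive measure, and put $g_n=\bar Q^n1_{E_0}$. By symmetry of $\bar Q$,
$$\int g_n\,d\mu_\Lambda=\mu_\Lambda(E_0),\qquad\sup_n\int g_nM\,d\mu_\Lambda<\infty .\tag{6}$$
Since $\bar Q$ is a positive self-adjoint contraction, $g_n$ converges in $L^2$ to a function fixed by every $Q_i$. This function is constant, because $\mu_\Lambda$ is equivalent to a product measure. By (6), a fixed bounded set carries at least half the integral of every $g_n$, so the constant is positive. Hence $\mu_\Lambda$ is finite, and Fatou's lemma gives $\int M\,d\mu_\Lambda<\infty$.

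Normalize $\mu_\Lambda$. By (5), the norms $N_i=\|X_i\|_2$ satisfy $N_i\le C+(\mathbf B\mathbf N)_i$ on $\Lambda$. Taking the supremum of $N_i/e_i$ bounds these norms uniformly in $i$ and $\Lambda$. As $\Lambda\uparrow\mathbb T$, a subsequence of the measures converges weakly. By continuity of the kernels, the limit has conditional distributions $Q_i$.

Let $\mathcal K$ be the set of all laws with these conditional distributions and with $\sup_i\|X_i\|_2<\infty$. We have shown that it is nonempty. The same supremum argument gives a common bound on second moments throughout $\mathcal K$, so this convex set is weakly compact. By the Krein–Milman theorem it has an extreme point. Conditioning on a tail event of positive probability preserves $\mathcal K$, so the extreme point has a trivial tail $\sigma$-field. Let $\mathbf X$ have this law.

*Step 3: moments of the unwound field.*

Subtract the means, so that $\mathbf X$ is a harness. Bounds (4) and (5) still hold, with new constants. The periodic matrix $\boldsymbol\Gamma=\sum_{n\ge0}\boldsymbol\rho^n$ is positive definite and has absolutely summable rows. Iterating $\mathbf X=\mathbf Z+\boldsymbol\rho\mathbf X$ gives
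$$X_k=\sum_l\gamma_{kl}Z_l\quad\text{in }L^2 .\tag{7}$$

Fix $i$, and now put $N_l=E(X_l^2\mid X_i)^{1/2}$. By (5), $N_l\le C+|X_i|+(\mathbf B\mathbf N)_l$ for every $l$, including $l=i$. Since $(\mathbf B^n\mathbf N)_l\to0$ in $L^2$, iteration gives $N_l\le C'(1+|X_i|)$. Thus (4) implies, for every $\eta>0$ and $l\ne i$,
$$E(Z_l^2\mid X_i)^{1/2}\le C_\eta+3\eta C'(1+|X_i|).\tag{8}$$

By (2), choose $k\ne i$ with $\gamma_{ik}\ne0$, and put $a=\gamma_{ik}/\gamma_{ii}$. From (7),
$$X_k-aX_i=\sum_{l\ne i}(\gamma_{kl}-a\gamma_{il})Z_l .$$
Hence $E(X_k\mid X_i)=aX_i$, and (8) gives the conditional variance bound of Lemma 2. The same argument applies with $i$ and $k$ exchanged, and the product of the two slopes lies in $(0,1)$ by (2). We can choose $k$ periodically in $i$. Lemma 2 then gives $\sup_iE|X_i|^q<\infty$ for every $q$.

*Step 4: normality on one edge.*

Lemma 3 and triviality of the tail give hypothesis (i) of Lemma 4, and (7) gives hypothesis (ii). Therefore $(X_i)_{i\in\mathbb Z}$ is Gaussian. By Lemma 1 and (7), its covariance is $R^2\boldsymbol\Gamma$, where $R^2=EZ_i^2$. This constant is positive because the kernels $Q_i$ are nondegenerate.

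Restore the means. Vertices $i=1,2$ have no leaf, so $Q_i$ is the conditional law of $X_i$ given $(X_{i-1},X_{i+1})$. It is therefore almost surely normal with variance $R^2$. By (2), this pair has a nondegenerate normal distribution, so continuity extends the conclusion to all values of the pair. In particular, $q_1(\cdot\mid\mathbf y^*_{-1})$ and $q_2(\cdot\mid\mathbf y^*_{-2})$ are normal with the same variance $s(\mathbf y^*)>0$.

The point $\mathbf y^*$ was arbitrary. As the variance of $q_1$, the function $s$ does not depend on $y_1$. As the variance of $q_2$, it does not depend on $y_2$. A positive bivariate density is determined by its two conditional densities. Thus the following statement holds for $T=\{1,2\}$:
$$\mathbf Y_T\text{ given }\mathbf Y_{-T}\text{ is normal with covariance }s(\mathbf Y_{-T})\boldsymbol\Omega_{TT}^{-1},\quad s>0.\tag{9}$$

*Step 5: propagation through $L$.*

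Suppose that (9) holds for some $T\subset L$ with $|T|\ge2$. Let $v\in L\setminus T$ satisfy $\boldsymbol\Omega_{Tv}\ne\mathbf 0$, and put $T'=T\cup\{v\}$. Condition on $\mathbf Y_{-T'}$ and subtract conditional means, so that $\mathbf Z_{T'}=\boldsymbol\Omega_{T'T'}\mathbf Y_{T'}$. Then
$$\mathbf Y_T=\mathbf bY_v+\boldsymbol\varepsilon,\qquad\mathbf b=-\boldsymbol\Omega_{TT}^{-1}\boldsymbol\Omega_{Tv}\neq\mathbf 0,\qquad\boldsymbol\varepsilon\mid Y_v\sim N(\mathbf 0,s\boldsymbol\Omega_{TT}^{-1}),$$
where $s=s(Y_v)$ is integrable. Also
$$Z_v=\lambda Y_v-\mathbf b^\top\boldsymbol\Omega_{TT}\boldsymbol\varepsilon,\qquad\lambda=1-\mathbf b^\top\boldsymbol\Omega_{TT}\mathbf b>0 .$$
Since $v$ is linear, $E\{Z_v\exp(\mathrm i\mathbf t^\top\mathbf Y_T)\}=0$ for all $\mathbf t$. Integrating out $\boldsymbol\varepsilon$ gives
$$E\{(\lambda Y_v-\mathrm ius)\,e^{\mathrm iuY_v}e^{-rs}\}=0,\qquad u=\mathbf b^\top\mathbf t,\quad r=\tfrac12\mathbf t^\top\boldsymbol\Omega_{TT}^{-1}\mathbf t .$$

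For fixed $u$, the value $r$ ranges over a half-line, because $|T|\ge2$. Uniqueness of Laplace transforms gives $E\{(\lambda Y_v-\mathrm ius)e^{\mathrm iuY_v}\mid s\}=0$ almost surely. This holds simultaneously for all rational $u$, and then for all $u$ by continuity. The conditional characteristic function of $Y_v$ given $s$ therefore solves $\lambda\varphi'(u)=-su\varphi(u)$. Hence $Y_v\mid s\sim N(0,s/\lambda)$.

But $s$ is a function of $Y_v$. If it were not almost surely constant, some Borel set would have probability one under one nondegenerate normal law and probability zero under another, which is impossible. So $s$ is constant given $\mathbf Y_{-T'}$, and $\mathbf Y_{T'}$ is conditionally normal with precision matrix $\boldsymbol\Omega_{T'T'}/s$. This is (9) for $T'$. Since $L$ is connected, induction gives (9) for $T=L$. ∎

### 6.4 | Proof of Corollary 1

In case (i), a shortest cycle of $\mathcal H$ has no chord. Since $\mathcal H$ is connected and is not a cycle, some further vertex is adjacent to this cycle. The resulting pan satisfies Condition 2(a). It satisfies 2(b) by monotonicity of the spectral radius of nonnegative matrices.

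In case (ii), $U$ contains no triangle of $\mathcal G$, which gives 2(a). Linearity implies $\mathcal H\subseteq\mathcal G$, so the pan is also induced in $\mathcal H$. Because the product around the cycle is positive, changing the signs of some variables turns $\boldsymbol\Omega_{UU}$ into $\mathbf I-\mathbf A$. Positive definiteness gives 2(b).

In case (iii), consider the four unit squares of a $3\times3$ block. If one of them has a positive product, case (ii) applies to that square and any adjacent vertex. Otherwise the product around the boundary of the block is positive. This boundary is a chordless cycle, and a vertex in a neighboring column is adjacent to exactly one of its vertices. Case (ii) again applies. ∎

### 6.5 | Proof of Theorem 3

Computing $E(Z_0Z_u)$ in the two possible orders gives $\beta_u=\beta_{-u}$. Thus $\mathbf X$ is a harness, and $\operatorname{Cov}(\mathbf Z)=E(Z_0^2)\boldsymbol\Omega$. The trigonometric polynomial $1-\sum_u\beta_u\cos(u^\top t)$ is therefore nonnegative. It is not identically zero, so every finite principal submatrix of $\boldsymbol\Omega$ is positive definite.

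For a box $\Lambda$ containing $k$, put $\boldsymbol\Gamma^\Lambda=\boldsymbol\Omega_{\Lambda\Lambda}^{-1}$. As in Williams (1973),
$$X_k^\Lambda:=\sum_{l\in\Lambda}\gamma^\Lambda_{kl}Z_l=X_k-E(X_k\mid\mathbf X_{-\Lambda})\longrightarrow\tilde X_k:=X_k-E(X_k\mid\mathcal T)$$
in $L^2$ as $\Lambda\uparrow\mathbb Z^d$. Taking covariances shows that $\boldsymbol\Gamma^\Lambda$ converges entrywise to a positive semidefinite matrix $\boldsymbol\Gamma$ with $\boldsymbol\Omega\boldsymbol\Gamma=\mathbf I$. Pass to a subsequence along which $E\{(X_k^\Lambda-\tilde X_k)^2\mid\mathcal T\}\to0$ almost surely for every $k$.

By stationarity, $\{Z_i^2\}$ is uniformly integrable, so Lemma 3 applies. Its conclusion and the harness equations can be expressed using countably many bounded test functions of finitely many coordinates. They therefore hold under almost every regular conditional law given $\mathcal T$. Fix such a law. Under it, $R$ and all $E(X_k\mid\mathcal T)$ are constants. The field $\tilde{\mathbf X}$ is a harness with residuals $Z_i$ and covariance $R^2\boldsymbol\Gamma$, and it satisfies (i) and (ii) of Lemma 4.

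It remains to check the moments. Given $i$, choose $k\ne i$ with $\gamma_{ik}\ne0$. All components of $\mathbb Z^d\setminus\{i\}$ are infinite, so Lemmas 1 and 3 give $E(Z_lZ_m\mid X_i)=R^2\omega_{lm}$ for $l,m\ne i$. The form
$$X_k^\Lambda-(\gamma^\Lambda_{ik}/\gamma^\Lambda_{ii})X_i^\Lambda$$
is a linear combination of the $Z_l$ with $l\ne i$. Given $X_i$, it has mean zero and constant variance. So does its limit $\tilde X_k-(\gamma_{ik}/\gamma_{ii})\tilde X_i$. The same holds with $i$ and $k$ exchanged. By (2) and Lemma 2, all moments are finite. Lemma 4 now proves the first assertion.

The field $H_k=E(X_k\mid\mathcal T)$ is stationary and satisfies $\boldsymbol\Omega\mathbf H=\mathbf 0$. Its spectral measure is therefore carried by the zeros of $1-\sum_u\beta_u\cos(u^\top t)$. If there are none, then $\mathbf H=\mathbf 0$, and $\mathbf X$ is conditionally centered Gaussian with covariance $R^2\boldsymbol\Gamma$. Finally, $R^2=E(Z_i^2\mid\mathcal T)$ for all $i$, so $R$ is shift invariant. It is constant when $\mathbf X$ is ergodic. ∎

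### 6.6 | Proof of Theorem 4

By Theorem 2, $\operatorname{Var}(Y_j\mid\mathbf Y_{-j})=s(\mathbf Y_S)$ for every $j\in L$. Each $k\in S$ is conditionally independent of some $j\in L$, so $s$ does not depend on $y_k$. The density is positive, and hence $s$ is almost everywhere constant. Its value is $EZ_j^2=1$.

The conditional law of $\mathbf Y_L$ given $\mathbf Y_S$ is thus the same as under $N_p(E\mathbf Y,\boldsymbol\Omega^{-1})$. This proves the factorization in (a). If $w$ did not depend on $y_k$, then $k$ would be linear, which proves the rest of (a).

We now return to the original scale. For $j\in L$, the conditional law of $Y_j$ is $N(m_j,1/\omega_{jj})$. For $j\in S$, part (a) shows that the conditional density is proportional to
$$e^{\tau y_j}g_j(y_j;\mathbf y_{S\setminus\{j\}}),\qquad\tau=-\sum_{l\in L}\omega_{jl}y_l ,$$
for a positive function $g_j$. By Condition 3, $\tau$ ranges over $\mathbb R$ as $\mathbf y_L$ varies. For almost every $\mathbf y_{S\setminus\{j\}}$, the integral $M_j(\tau)=\int e^{\tau y}g_j(y;\mathbf y_{S\setminus\{j\}})\,dy$ is finite for almost every $\tau$, and so for all $\tau$ by convexity. We have
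$$m_j=\frac{d}{d\tau}\log M_j(\tau).$$
This function is strictly increasing in $\tau$. It determines the moment generating function $M_j(\tau)/M_j(0)$, and hence $g_j$ up to normalization.

To prove (b), suppose that $m_j$ does not depend on $y_k$. If $j\in L$, neither does its normal conditional law. If $j\in S$ and $k\in L$, strict monotonicity forces $\omega_{jk}=0$. If $j,k\in S$, the normalized $g_j$ does not depend on $y_k$. In each case $Y_j$ and $Y_k$ are conditionally independent. The converse is immediate.

To prove (c), note that the residual variance at $j\in L$ is $1/\omega_{jj}$ and that the regression coefficients are $-\omega_{jk}/\omega_{jj}$. By symmetry of $\boldsymbol\Omega$ and connectedness of $L$, one residual variance and the regression functions determine all rows of $\boldsymbol\Omega$ indexed by $L$. By the preceding argument, they then determine every full conditional density. The ratio of two positive densities with the same full conditionals does not depend on any coordinate, so the densities are equal. ∎
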